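# UNIVERSAL DENOISING OF DISCRETE IMAGES UNDER WEAK INTER-PIXEL INTERFERENCE OR INVERTIBLE SYMMETRIC BLUR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In [1], Ordentlich, Seroussi, Verdú, Weinberger and Weissman adapted the *discrete universal denoiser* (DUDE) of [2] to images. Their main theorem states that, on every clean image, the DUDE almost surely approaches the loss of the best sliding window denoiser chosen with knowledge of that image. The channel must be known, invertible and memoryless, so each noisy pixel depends on a single clean pixel. This excludes blur, crosstalk, and noise that is stronger near edges, as in scanned text [3].

Later work has supplied lower bounds [4], adaptation to the window size [5] and to image regions [6], and results for uncertain channels [7]. Closest to our subject, Zhang and Weissman [8] allow noise with memory. Like the DUDE, their scheme inverts the matrix that takes a clean block to the noisy block on the same sites. When pixels interfere, a noisy block depends on a *larger* clean block, and the matrix has more rows than columns however large the block is. We know of no earlier guarantee of the kind in [1] for general channels of this type.

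We prove such a guarantee for known channels whose outputs are independent given the clean image, each depending on a patch of $t$ clean pixels. The dependence is arbitrary, provided that its distance $\eta$ from an invertible memoryless channel satisfies $\eta t\le 1/8$. For an $m\times n$ image over $M$ symbols, a polynomial-time denoiser then competes with windows of radius $r$ and $k$ pixels whenever

$$M^{k}=o(mn)\quad\text{and}\quad r=o(\min\{m,n\}).\tag{1}$$

Both hypotheses are sharp in the worst case. Condition (1) is necessary already for the binary symmetric channel (BSC), and there are channels with $\eta t\le16$ and arbitrarily large $t$ on which no denoiser is universal. With more slowly growing windows, we also treat symmetric blur of any strength whose frequency response has no zero.

For $\eta=0$ our scheme is the DUDE, and its analysis avoids the factors $k$ and $\log N$ in the condition $kM^k=o(N/\log N)$ given in [2] for sequences of length $N$. As printed, [1] allows a *radius* logarithmic in $\min\{m,n\}$, which Theorem 4(a) below shows to be too large. When its growth condition is read as a bound on the number of context pixels, it is a special case of (1).

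Section 2 sets up the model and Section 3 constructs the denoiser. Section 4 states the performance guarantees. Section 5 specializes to binary images and states the converses. The proofs are in Section 6, and Section 7 lists open questions.

## 2. PROBLEM SETTING AND NOTATION

Let $\mathcal A=\{0,\dots,M-1\}$, $M\ge2$, and let $\Lambda:\mathcal A^2\to[0,\Lambda_{\max}]$ be a loss function. An image is an element $x\in\mathcal A^{\mathbb Z^2}$. We write $x(U)$ for its restriction to $U$, $x[U\leftarrow w]$ for the result of overwriting $x(U)$ by $w$, and $x^{(i)}$ for the shift $x^{(i)}_j=x_{i+j}$. Let $\mathcal B_r=\{i\in\mathbb Z^2:\|i\|_2\le r\}$ and $k=|\mathcal B_r|$.

Fix a *patch* $\mathcal T\subseteq\mathcal B_\tau$ of $t$ sites that contains the origin. A *local channel* $W$ produces from $x$ a noisy image $Z$ with independent components and

$$P_x(Z_i=b)=W(b\mid x(\mathcal T+i)).$$

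A denoiser knows $W$ and observes $Z$ on $V=\{1,\dots,m\}\times\{1,\dots,n\}$. Put $N=mn$ and $m\wedge n=\min\{m,n\}$. The loss of the denoiser is $L=N^{-1}\sum_{i\in V}\Lambda(x_i,\hat X_i)$. The benchmark of [1] is the *$r$-th order denoisability*

$$D_r=\min_{f:\mathcal A^{\mathcal B_r}\to\mathcal A}\ \frac1N\sum_{i:\,\mathcal B_r+i\subseteq V}\Lambda\big(x_i,f(Z(\mathcal B_r+i))\big).$$

We call $R=L-D_r$ the *regret*, and set

$$\gamma=\sqrt{M^k/N}+\frac{r+1}{m\wedge n}.$$

As $m,n\to\infty$, condition (1) is equivalent to $\gamma\to0$.

Interference is measured against an invertible stochastic matrix $\mathbf\Pi$, which may be chosen freely. Define the row vectors $q_j(\cdot|x)=W(\cdot\mid x(\mathcal T+j))\,\mathbf\Pi^{-1}$. Their entries sum to one but may be negative. Put

$$\eta=\max_x\sum_{b\ne x_0}|q_0(b|x)|,\qquad \kappa=\max_a\sum_b|\mathbf\Pi^{-1}(a,b)|,\qquad \rho=2e\eta t(1+2\eta)^t .$$

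The memoryless channel $\mathbf\Pi$ has $\eta=0$. In general $\|q_j(\cdot|x)\|_1\le1+2\eta$ and $\kappa\ge1$. If $\eta t\le1/8$, then $\rho\le e^{5/4}/4<7/8$.

A function of an image is *local* if it depends on finitely many sites. For such functions define

$$(\mathbf\Pi f)(y)=\sum_z f(z)\prod_j\Pi(y_j,z_j),\qquad \langle F\rangle_x=\sum_yF(y)\prod_jq_j(y_j|x),$$

and define $\mathbf\Pi^{-1}F$ in the same way as $\mathbf\Pi f$. Here $j$ ranges over any finite set containing the relevant sites. The choice of that set is immaterial because all rows sum to one. By the definition of $q_j$,

$$E_xf(Z)=\langle\mathbf\Pi f\rangle_x.\tag{2}$$

## 3. DESCRIPTION OF THE DENOISER

As in [1, 2], the first pass estimates the joint frequencies

$$\mathbf p[a,c]=\frac1N\big|\{i\in V:x_i=a,\ Z(\mathcal B_r+i)=c\}\big|.$$

Let $\tilde Z$ be the observed image, padded with zeros outside $V$. Given an estimate $\hat{\mathbf p}$, the second pass outputs

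$$\hat X_i=\arg\min_{\hat x\in\mathcal A}\sum_a\hat{\mathbf p}[a,\tilde Z(\mathcal B_r+i)]\,\Lambda(a,\hat x),\tag{3}$$

with ties broken by a fixed rule.

By (2), $\langle F\rangle_x$ has the unbiased estimate $(\mathbf\Pi^{-1}F)(Z)$. To estimate $\mathbf p$, however, we need $1\{x_0=a\}\langle F\rangle_x$, which contains an unknown clean pixel. We replace that pixel by the averaging variable $y_0$ and record the error. The error is small but involves further clean pixels, which we treat in the same way, one at a time.

Formally, a *term* consists of a finite list $J$ of sites (repetitions allowed), a finite set $U$ of sites, and an operator

$$KF(x,y)=\sum_{w\in\mathcal A^U}K(x,y,w)\,F(y[U\leftarrow w]).$$

Its kernel may depend on $x$ only through the sites in $J$, and on $y$ only through $y(U)$. The *size* of the term is $\max_{x,y}\sum_w|K(x,y,w)|$.

For each $a\in\mathcal A$ we grow a binary tree of terms. The root has $J=(0)$, $U=\emptyset$ and $KF(x,y)=1\{x_0=a\}F(y)$. To expand a term, remove the first entry $j$ from its list, add $j$ to $U$, and form two children:

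$$\text{substitution:}\quad K'F(x,y)=KF(x[j\leftarrow y_j],y),$$

$$\text{correction:}\quad K''F(x,y)=\sum_{b\ne x_j}q_j(b|x)\,(KF-K'F)(x,y[j\leftarrow b]).$$

The $t$ sites of $\mathcal T+j$ are appended to the list of the correction child. Both children are terms: if $j$ is new to $U$, first multiply the kernel of $K$ by $1\{w_j=y_j\}$.

Given a depth $d\ge1$, a branch ends when its list is empty (a *complete* leaf) or at its $d$-th correction (a *truncated* leaf). A complete leaf does not depend on $x$. Let $H_{a,\ell}$ be the sum of the complete leaves with exactly $\ell$ corrections. With $1_c(z)=1\{z(\mathcal B_r)=c\}$, set

$$\mathbf v_\ell(z)[a,c]=(\mathbf\Pi^{-1}H_{a,\ell}\mathbf\Pi 1_c)(z),\qquad \hat{\mathbf p}=\frac1N\sum_{i\in V}\sum_{\ell<d}\mathbf v_\ell(\tilde Z^{(i)}).\tag{4}$$

When $\eta t\le1/8$, we may fix $\alpha\in(0,1]$ with

$$\rho\,\kappa^{\alpha t}<1.\tag{5}$$

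Our denoiser $\hat X_{\mathsf{univ}}$ is given by (3) and (4), with $d$ the least positive integer such that $\rho^d\le\gamma^\alpha$. Since $d=O(\log N)$, the trees and their kernels have polynomially many entries. For a fixed channel and $\gamma\le1$, the running time is therefore polynomial in $N$.

If $\eta=0$, then $d=1$. In that case $\mathbf v_0(z)[a,c]$ equals $\mathbf\Pi^{-1}(z_0,a)\Pi(a,c_0)$ when $c$ and $z$ agree on $\mathcal B_r\setminus\{0\}$, and is zero otherwise. Apart from the treatment of the border, (3) is then the rule of [1].

## 4. ASYMPTOTIC OPTIMALITY

In our main result the clean image is fixed and arbitrary, and only the channel is random. Constants $C$, and those implied by $O(\cdot)$, depend only on the channel, $\mathbf\Pi$, $\Lambda$ and $\alpha$.

**Theorem 1** *Let $W$ be a local channel with $\eta t\le1/8$, and let $\alpha$ satisfy (5). For all $x,m,n,r$ and $\xi>0$, the regret of $\hat X_{\mathsf{univ}}$ is nonnegative and satisfies*

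$$E_xR\le C\gamma^\alpha,\qquad P_x\big(R>C\gamma^\alpha+Ck\sqrt\xi\,N^{-\alpha/2}\big)\le e^{-\xi}.$$

*If $r=r(m,n)$ satisfies (1), then for every $x$, with probability one, $L-D_{r(m,n)}\to0$ as $m,n\to\infty$.*

Thus weak interference does not shrink the range (1) of windows. When $\rho\kappa^t<1$ we may also take $\alpha=1$, which gives the same bound as for a memoryless channel.

Strong interference can be handled when it is linear and symmetric. Let $h$ be a probability vector on $\mathcal T$. The *blur channel* with kernel $h$ is

$$W(b\mid u)=\sum_{j\in\mathcal T}h_j\,\Pi(u_j,b).\tag{6}$$

Each site reads a randomly displaced clean pixel through $\mathbf\Pi$. For binary images, this amounts to convolving with $h$, rounding at random, and then applying $\mathbf\Pi$.

**Theorem 2** *Suppose that $\mathbf\Pi$ is invertible, $h_j=h_{-j}$, and $\hat h(\omega)=\sum_jh_j\cos(\omega\cdot j)$ has no real zero. If $r(m,n)=o\big((\log(m\wedge n))^{1/6}\big)$, there are denoisers of the form (3) for the channel (6) such that, for every $x$, with probability one, $L-D_{r(m,n)}\to0$ as $m,n\to\infty$.*

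Convolution powers of an admissible kernel are admissible, so $h_0$ can be arbitrarily small here.

The stochastic guarantee of [1] carries over to both classes of channels. For a random image $X$, let $\mathbb D$ be the infimum of $EL$ over all $m,n$ and all $m\times n$ denoisers, including those that know the law of $X$.

**Theorem 3** *Let the channel and $r(m,n)$ satisfy the conditions for almost sure convergence in Theorem 1 or Theorem 2, and let $r(m,n)\to\infty$. For every stationary ergodic $X$, the corresponding denoiser satisfies $\limsup_{m,n\to\infty}L\le\mathbb D$ with probability one, and $EL\to\mathbb D$.*

## 5. THE BINARY CASE AND THE LIMITS OF UNIVERSALITY

Let $\mathcal A=\{0,1\}$, let $\Lambda$ be the Hamming loss, and let $\mathbf\Pi$ be a BSC with parameter $0<\delta<1/2$. A local channel flips a pixel with a probability $\delta(u)$ that depends on its clean patch $u$, and

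$$\eta=\max_u|\delta(u)-\delta|/(1-2\delta).$$

For example, let the patch be a pixel and its four nearest neighbors. With $\delta=0.05$, Theorem 1 covers every assignment of flip probabilities in $[0.0275,\,0.0725]$ to the 32 patches.

Call $r(m,n)$ *attainable* on a channel if some family of denoisers satisfies $\limsup_{m,n\to\infty}(L-D_{r(m,n)})\le0$ with probability one for every $x$.

**Theorem 4** *In the binary setting above:*

*(a) On the BSC itself, $r(m,n)$ is attainable if and only if (1) holds.*

*(b) For arbitrarily large $t$, there is a local channel with $\eta t\le16$ on which no $r(m,n)\to\infty$ is attainable.*

*(c) No $r(m,n)\to\infty$ is attainable on the blur channel with horizontal kernel $(\frac14,\frac12,\frac14)$, whose response $\hat h$ is nonnegative but has zeros.*

By Theorem 1 and part (b), the level of arbitrary interference among $t$ pixels that can always be tolerated is of order $1/t$.

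## 6. PROOFS

### 6.1. Three lemmas

We repeatedly use the fact that $\mathcal B_s+i\not\subseteq V$ for at most a fraction $4s/(m\wedge n)$ of the sites $i\in V$. The first lemma is the usual plug-in argument, as in [2].

**Lemma 1** *For any $\hat{\mathbf p}$, the rule (3) satisfies $0\le R\le\Lambda_{\max}\big(\|\hat{\mathbf p}-\mathbf p\|_1+8r/(m\wedge n)\big)$.*

*Proof.* The rule applies a single function $\hat f$ to all windows, so $R\ge0$. Put $\mathcal L(f)=\sum_{a,c}\mathbf p[a,c]\Lambda(a,f(c))$. Since $\hat f$ minimizes the same sum with $\hat{\mathbf p}$ in place of $\mathbf p$,

$$\mathcal L(\hat f)-\min_f\mathcal L(f)\le\Lambda_{\max}\|\hat{\mathbf p}-\mathbf p\|_1.$$

Each of $L-\mathcal L(\hat f)$ and $\min_f\mathcal L(f)-D_r$ is at most $4r\Lambda_{\max}/(m\wedge n)$. ∎

The next lemma bounds the size and bias of the estimate *independently of the window*. Its path counting is in the spirit of cluster expansions and of the witness trees of [9]. Put $A_\ell=\kappa(\rho\kappa^t)^\ell$, with $A_0=\kappa$.

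**Lemma 2** *(i) $\mathbf v_\ell(z)$ depends only on $z(\mathcal B_r\cup\mathcal B_{\ell\tau})$. Its entry $[a,c]$ vanishes unless $c$ and $z$ agree on $\mathcal B_r\setminus\mathcal B_{\ell\tau}$, and $\sum_c|\mathbf v_\ell(z)[a,c]|\le A_\ell$.*

*(ii) For all $x$ and $a$,*

$$\sum_c\Big|\sum_{\ell<d}E_x\mathbf v_\ell(Z)[a,c]-1\{x_0=a\}P_x(Z(\mathcal B_r)=c)\Big|\le\rho^d.$$

*Proof.* A leaf is determined by the steps at which its corrections occur. Before the $\nu$-th correction only $1+t(\nu-1)$ entries have been put on the list, so that correction occurs by step $t\nu$. Hence at most $\binom{t\ell}{\ell}\le(et)^\ell$ leaves have $\ell$ corrections.

A substitution does not increase the size of a term, and a correction multiplies it by at most $2\eta$. These leaves therefore have size at most $(2\eta)^\ell$. A complete one has $U\subseteq\mathcal B_{\ell\tau}$ and $|U|\le1+t\ell$. A truncated one has $|U|\le td$.

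(i) A complete leaf acts as a matrix $K$ on the coordinates in $U$ and as the identity on the others. Outside $U$ the factors $\mathbf\Pi^{-1}$ and $\mathbf\Pi$ cancel, so

$$(\mathbf\Pi^{-1}K\mathbf\Pi f)(z)=\sum_w\tilde K(z(U),w)f(z[U\leftarrow w]),\qquad \tilde K=(\mathbf\Pi^{-1})^{\otimes U}K\,\mathbf\Pi^{\otimes U}.$$

The absolute row sums of $\tilde K$ are at most $\kappa^{1+t\ell}(2\eta)^\ell$. For $f=1_c$, each $w$ contributes to exactly one $c$, and that $c$ agrees with $z$ on $\mathcal B_r\setminus U$. Sum over the leaves and use $2e\eta t\le\rho$.

(ii) The function $KF-K'F$ vanishes when $y_j=x_j$. Thus $K''F$ is its full average over $y_j$ with the weights $q_j(\cdot|x)$, and

$$\langle KF(x,\cdot)\rangle_x=\langle K'F(x,\cdot)\rangle_x+\langle K''F(x,\cdot)\rangle_x.$$

The value at the root is consequently the sum of the values at the leaves.

Take $F=\mathbf\Pi f$, where $f$ is a function of $z(\mathcal B_r)$ with $|f|\le1$. By (2), the root has value $1\{x_0=a\}E_xf(Z)$, and the complete leaves sum to $\sum_cf(c)\sum_{\ell<d}E_x\mathbf v_\ell(Z)[a,c]$. A truncated leaf has value

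$$\sum_{y(U)}\ \prod_{j\in U}q_j(y_j|x)\sum_wK(x,y,w)\,\big\langle F(\,\cdot\,[U\leftarrow w])\big\rangle_x .$$

The last factor is the expectation of $f$ under a true probability measure, namely the product of $\Pi(w_j,\cdot)$ for $j\in U$ and $W(\cdot\mid x(\mathcal T+j))$ for $j\notin U$. It therefore lies in $[-1,1]$. The truncated leaves contribute at most $(et)^d(2\eta)^d(1+2\eta)^{td}=\rho^d$ in absolute value. Maximizing over $f$ proves (ii). ∎

To control fluctuations without losing a power of $k$, we use the familiar fact that only periodic patterns can overlap themselves substantially.

**Lemma 3** *For $i\in V$, let $\mathbf w_i$ be a real vector indexed by $\mathcal A^{\mathcal B_r}$ and determined by $Z((\mathcal B_r\cup\mathcal B_s)+i)$. Suppose that $\|\mathbf w_i\|_1\le1$, and that $\mathbf w_i[c]=0$ unless $c$ and $Z^{(i)}$ agree on $\mathcal B_r\setminus\mathcal B_s$. Then*

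$$E_x\Big\|\sum_{i\in V}(\mathbf w_i-E_x\mathbf w_i)\Big\|_1\le C(s+1)\sqrt{M^kN}.$$

*Proof.* By treating positive and negative parts separately, we may assume $\mathbf w_i\ge0$. The left side is at most $\sum_c\sigma_c$, where $\sigma_c^2$ is the variance of $\sum_i\mathbf w_i[c]$. Let $r'=\max\{r,s\}$. Vectors at distance greater than $2r'$ are independent, so

$$\sigma_c^2\le E_x\sum_i\mathbf w_i[c]\sum_{i':\,\|i'-i\|_2\le2r'}\mathbf w_{i'}[c].\tag{7}$$

In particular $\sum_c\sigma_c^2\le|\mathcal B_{2r'}|N$. Fix a large absolute constant $r_0$. If $r\le8s+r_0$, the Cauchy–Schwarz inequality finishes the proof.

Otherwise $r'=r$. Call $c$ *periodic* if, for some $v\in\mathcal B_r\setminus\{0\}$, we have $c_j=c_{j+v}$ whenever $j,j+v\in\mathcal B_r\setminus\mathcal B_s$. Counting the sites $j$ in the disk of radius $r/2$ about $-v/2$ shows that there are at least

$$\pi r^2/4-2\pi(r/8)^2-O(r)\ge r^2/2$$

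such equalities. They form a graph without cycles, so at most $kM^{k-r^2/2}$ patterns are periodic. By Cauchy–Schwarz, these contribute at most $(kM^{k-r^2/2}|\mathcal B_{2r}|N)^{1/2}\le C\sqrt{M^kN}$ to $\sum_c\sigma_c$.

If $c$ is not periodic, the sites with $\mathbf w_i[c]\ne0$ are more than $r$ apart. A disk of radius $2r$ contains at most 25 of them, so the inner sum in (7) is at most 25. The variances of the nonperiodic patterns thus sum to at most $25N$, and these patterns contribute at most $5\sqrt{M^kN}$. ∎

### 6.2. Proof of Theorem 1

The bounds are trivial for $\gamma>1$, so let $\gamma\le1$. Put $S=\sum_{\ell<d}(\ell+1)^2A_\ell\ge1$. For $\ell<d$ we have $\gamma^\alpha\le\rho^\ell$, and so (5) gives

$$\gamma^{1-\alpha}S\le\kappa\sum_{\ell\ge0}(\ell+1)^2(\rho^{1/\alpha}\kappa^t)^\ell\le C.\tag{8}$$

Let $\bar{\mathbf p}$ be the estimate (4) computed from $Z$ instead of $\tilde Z$. By Lemma 2(i),

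$$\|\hat{\mathbf p}-\bar{\mathbf p}\|_1\le\sum_{\ell<d}2MA_\ell\,\frac{4(r+\ell\tau)}{m\wedge n}\le CS\gamma.$$

Lemma 2(ii), applied to the shifts of $x$, gives $\|E_x\bar{\mathbf p}-E_x\mathbf p\|_1\le M\rho^d\le M\gamma^\alpha$.

For each $a$, apply Lemma 3 to $\mathbf v_\ell(Z^{(i)})[a,\cdot]/A_\ell$ with $s=\ell\tau$, and to the indicators defining $\mathbf p[a,\cdot]$ with $s=0$. This yields

$$E_x\|\bar{\mathbf p}-E_x\bar{\mathbf p}\|_1+E_x\|\mathbf p-E_x\mathbf p\|_1\le CS\gamma.$$

With (8) and Lemma 1, these bounds prove $E_xR\le C\gamma^\alpha$.

For the tail we use McDiarmid's inequality [10]: a function of independent variables that changes by at most $c_j$ when the $j$-th variable changes exceeds its mean by more than $(\frac\xi2\sum_jc_j^2)^{1/2}$ with probability at most $e^{-\xi}$.

Each summand of order $\ell$ in $\bar{\mathbf p}$ reads at most $Ck(\ell+1)^2$ pixels, and each pixel is read by at most that many such summands. For the function $\|\bar{\mathbf p}-\mathbf p\|_1$ we can therefore take $\max_jc_j\le CSk/N$ and $\sum_jc_j\le CSk$. The resulting deviation is at most $CSk\sqrt{\xi/N}$. Since $\gamma\ge N^{-1/2}$, (8) gives $S\le CN^{(1-\alpha)/2}$, and the tail bound follows.

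Finally, take $\xi=2\ln N$. Under (1) we have $\gamma\to0$ and eventually $k\le\log_2N$. As $\sum_{m,n}(mn)^{-2}<\infty$, the Borel–Cantelli lemma gives the last assertion. ∎

### 6.3. Proof of Theorem 2

Since $\hat h$ is continuous and $\hat h(0)=1$, we have $\lambda\le\hat h\le1$ for some $\lambda>0$. For the channel (6), $q_j(a|x)=\sum_lh_{l-j}1\{x_l=a\}$.

A *monomial* of degree $g$ is a product $\mu(y)$ of $g$ indicators $1\{y_j=a_j\}$, at distinct sites and with all $a_j\ne0$. The monomials form a basis of the local functions. Let $\operatorname{rad}\mu$ be the largest norm of a site of $\mu$, or zero if $g=0$. Put $s=k+1$, and let $\mathcal P$ be the Banach space of series $\sum_\mu\beta_\mu\mu$ in monomials of degree at most $s$, with norm $\sum_\mu|\beta_\mu|(1+\operatorname{rad}\mu)$. We show that the operator $QF(x)=\langle F\rangle_x$ is invertible on $\mathcal P$.

The function $Q\mu=\prod_j\sum_lh_{l-j}1\{x_l=a_j\}$ is a convex combination of products in which each site has moved by at most $\tau$. When two sites collide, the product vanishes or has lower degree. Hence $Q=Q_0+Q_1$, where $Q_0$ preserves degree, $Q_1$ lowers it, and both have norm at most $1+\tau$.

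Let $H$ be convolution by $h$ in the first coordinate of $\ell^2(\mathbb Z^2\times(\mathcal A\setminus\{0\}))$. It is self-adjoint with spectrum in $[\lambda,1]$. Identify a monomial of degree $g$ with the normalized sum of the $g!$ basis tensors obtained by ordering its pairs $(j,a_j)$. These vectors are orthonormal. Between any two of them, both $Q_0$ and $H^{\otimes g}$ have as matrix entry the permanent of the corresponding submatrix of $H$. This is the classical tensor description of permanents [11]. So in degree $g$, $Q_0$ is a compression of $H^{\otimes g}$, and $I-Q_0$ has $\ell^2$ operator norm at most $1-\lambda^s$.

The series $(I-Q_0)^\nu\mu$ involves at most $(2\nu\tau+1)^{2s}$ monomials, each of radius at most $\operatorname{rad}\mu+\nu\tau$. By Cauchy–Schwarz,

$$\sum_{\nu\ge0}\|(I-Q_0)^\nu\|_{\mathcal P}\le\sum_{\nu\ge0}(2\nu\tau+1)^{s+1}(1-\lambda^s)^\nu\le(2\tau+1)^{s+1}(s+1)!\,\lambda^{-s(s+2)}.$$

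Thus $Q_0$ has an inverse of norm $e^{O(k^2)}$. Because $Q_0^{-1}Q_1$ lowers degree,

$$Q^{-1}=\sum_{\nu=0}^{s}(-Q_0^{-1}Q_1)^\nu Q_0^{-1},\qquad\|Q^{-1}\|_{\mathcal P}\le e^{O(k^3)}.$$

The function $\Phi_{a,c}(x)=1\{x_0=a\}P_x(Z(\mathcal B_r)=c)$ is a product of $s$ functions of degree at most one. It lies in $\mathcal P$ and has norm at most $e^{O(k)}$. Write $Q^{-1}\Phi_{a,c}=\sum_\mu\beta_\mu\mu$, and set $G_{a,c}=\sum_\mu\beta_\mu\mathbf\Pi^{-1}\mu$. Each $\mathbf\Pi^{-1}\mu$ reads at most $s$ pixels and is bounded by $\kappa^s$. The series therefore converges uniformly, and (2) gives $E_xG_{a,c}(Z)=\Phi_{a,c}(x)$.

Use $\hat{\mathbf p}[a,c]=N^{-1}\sum_{i\in V}G_{a,c}(\tilde Z^{(i)})$ in (3), and again let $\bar{\mathbf p}$ be its unpadded version. The weight $1+\operatorname{rad}\mu$ in the norm gives $\|\hat{\mathbf p}-\bar{\mathbf p}\|_1\le e^{O(k^3)}/(m\wedge n)$.

Each entry of $\bar{\mathbf p}-\mathbf p$ has mean zero, and has bounded differences with $\max_jc_j\le e^{O(k^3)}/N$ and $\sum_jc_j\le e^{O(k^3)}$. Apply McDiarmid's inequality to partial sums of the series, pass to the limit, and take a union bound over both signs and the $M^{k+1}$ entries. For $N\ge2$, with probability at least $1-N^{-2}$,

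$$\|\hat{\mathbf p}-\mathbf p\|_1\le e^{O(k^3)}\Big(\sqrt{\tfrac{\ln N}{N}}+\tfrac1{m\wedge n}\Big)\le\frac{e^{O(k^3)}}{\sqrt{m\wedge n}}.$$

By hypothesis $k^3=o(\log(m\wedge n))$. Lemma 1 and the Borel–Cantelli lemma complete the proof. ∎

### 6.4. Proof of Theorem 3

We follow the argument of [2]. Let $b_s$ and $b_\infty$ be the Bayes risks for estimating $X_0$ from $Z(\mathcal B_s)$ and from all of $Z$. Then $b_\infty\le\mathbb D$ by stationarity, and $b_s\downarrow b_\infty$ by martingale convergence.

The pair $(X,Z)$ is ergodic, being a factor of the product of $X$ with an i.i.d. field. By the multiparameter ergodic theorem [12, Ch. 6], averages over $V$ of shifts of a bounded function converge almost surely to its mean as $m,n\to\infty$. Applied to the loss of the Bayes rule of radius $s$, this gives $\limsup D_{r(m,n)}\le b_s$ for every $s$.

Theorem 1 or 2 and Fubini's theorem now give $\limsup L\le b_\infty\le\mathbb D$ almost surely. Fatou's lemma gives $\limsup EL\le\mathbb D$, while $EL\ge\mathbb D$ by definition. ∎

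### 6.5. Proof of Theorem 4

If $r(m,n)$ is attainable, then Fubini's theorem and Fatou's lemma give $\limsup ER\le0$ for every random clean image, along every sequence with $m,n\to\infty$. We contradict this in each case.

*(a)* Sufficiency follows from Theorem 1. For necessity, let $X$ be i.i.d. uniform. Then $Z$ is i.i.d. uniform and independent of the flips, so every denoiser has $EL\ge\delta$.

Let $I=\{i:\mathcal B_r+i\subseteq V\}$, and condition on $Z$. On a pattern occurring at $\nu$ sites of $I$, the best rule makes $\min\{Y,\nu-Y\}\le Y-\nu1\{Y=\nu\}$ errors, where $Y$ is binomial with parameters $\nu,\delta$. Hence

$$ED_r\le\frac1N\sum_{i\in I}\big(\delta-E\delta^{\nu_i}\big),$$

where $\nu_i$ is the multiplicity of the pattern at $i$. Two distinct windows coincide with probability $2^{-k}$, since the $k$ required equalities contain no cycle. Thus $E\nu_i\le1+N2^{-k}$. With $\beta=1-|I|/N$, Jensen's inequality gives

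$$ER\ge\delta\beta+(1-\beta)\,\delta^{1+N2^{-k}}\ge\delta\max\{\beta,\ \delta^{N2^{-k}}\}.$$

Also $\beta\ge\min\{1,2\lfloor r\rfloor/(m\wedge n)\}$. If (1) fails, $ER$ is therefore bounded away from zero along some sequence.

*(b) A singular block channel.* Let $s\ge6$ be even, and define $\theta$ by $\theta/(1-\theta)=\tan(\pi/s)$, so that $\theta\le\pi/s$. Define a stochastic matrix $\Gamma$ on $\{0,1\}^s$ as follows. A block $u$ of odd weight $|u|$ is left unchanged. In a block of even weight, a fixed rule selects $s/2$ positions holding the same symbol, and each is flipped independently with probability $\theta$.

Let $y$ be the output and $\mathrm i=\sqrt{-1}$. Then $E\,\mathrm i^{|y|}$ equals $\mathrm i^{|u|}$ in the first case and $\mathrm i^{|u|}(1-\theta\pm\mathrm i\theta)^{s/2}$ in the second. Both are purely imaginary, so $\Gamma$ annihilates the nonzero function $\operatorname{Re}\mathrm i^{|y|}$. Hence $P=\Gamma\,\mathbf\Pi^{\otimes s}$ is singular. Its entries are positive.

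*Two priors with conflicting decisions.* The space $\{\sigma:\sigma P=0\}$ is nonzero. If it were closed under multiplication by every coordinate $u_j$, it would contain a point mass, which is impossible. Put

$$\psi_{j,z}(\sigma)=\sum_u\sigma(u)(2u_j-1)P(u,z).$$

It follows that there are $\sigma,j^*,z^*$ with $\sigma P=0$ and $\psi_{j^*,z^*}(\sigma)\ne0$. The entries of $\sigma$ sum to zero because $P$ is stochastic.

The functional $\psi_{j^*,z^*}$ takes both signs on point masses, so it vanishes at some strictly positive probability vector $\mu$. For small $\varepsilon>0$, the vectors $\mu_\pm=\mu\pm\varepsilon\sigma$ are probability vectors with $\mu_\pm P=\mu P$. The Bayes number of errors per block is

$$\mathcal E(\mu)=\frac s2-\frac12\sum_{j,z}|\psi_{j,z}(\mu)|.$$

By convexity of the absolute value, with strict inequality at $(j^*,z^*)$,

$$\Delta=\mathcal E(\mu)-\tfrac12\big(\mathcal E(\mu_+)+\mathcal E(\mu_-)\big)>0.$$

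*Embedding in a local channel.* Encode $u$ as the word $110\,u_10\,u_20\cdots u_s0$, of length $w=2s+3$. In a concatenation of words, $11$ occurs only at the start of a word. A centered horizontal patch of $t=2w-1$ sites therefore determines the word containing its center and the position of the center in that word.

Let $W$ flip the data pixels $u_j$ as $\Gamma$ prescribes and then apply the BSC to every pixel. On patches that occur in no concatenation, let $W$ be the BSC. Then $\eta=\theta$ and $\eta t\le\pi(4+5/s)<16$.

Choose a sign by a fair coin. Fill the rows with words, aligned vertically, whose blocks are i.i.d. according to $\mu_+$ or $\mu_-$ as the sign dictates. The noisy image is independent of the sign, so the posterior of each block equals its posterior under $\mu$. Every denoiser thus has $EL\ge\mathcal E(\mu)/w-o(1)$.

A sliding window rule can take a majority vote in each of the $t$ columns meeting the patch. As its radius grows, all non-data columns are read correctly with probability tending to one, and this locates the word boundaries. The rule can then apply the Bayes decision for the true sign. Hence $\limsup ED_r\le(\mathcal E(\mu)-\Delta)/w$, and $\liminf ER\ge\Delta/w>0$.

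*(c)* Take two images whose even rows repeat $0001$, aligned vertically. The odd rows repeat $01$ in one image and $10$ in the other. After convolution with $h$, both have even rows repeating $(\frac14,0,\frac14,\frac12)$ and odd rows equal to $\frac12$. Their noisy versions thus have the same law. If one of the two is chosen at random, every denoiser has $EL\ge\frac14-o(1)$.

The array of means of $Z$ has periods 4 and 2, and its eight translates are distinct. By the law of large numbers, a growing window identifies the position of its center modulo these periods with probability tending to one. For either image that position determines the clean pixel, so $ED_r\to0$. ∎

## 7. CONCLUSION

Universal image denoising survives arbitrary known interference of level $\eta\le1/(8t)$ among $t$ pixels, for the same windows that are attainable on a memoryless BSC. The order $1/t$ cannot be improved. Symmetric blur of any strength can also be tolerated if its frequency response has no zero, although our proof then requires smaller windows.

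We have not determined the best constant between $1/8$ and $16$, whether an exponent $\alpha<1$ is ever necessary, or the largest attainable window under strong blur. The practical performance of the scheme at small depths also remains to be tested.
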